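\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^\top}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sig}{sig}

\title{Finite Targets Meet Vanishing Gradients:\\
Depth-Independent Learning of Input Weights\\ through Fixed Monotone Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks that store information robustly have vanishing gradients. Fenchel
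back-propagation sends finite targets instead of derivatives, and it can move
weights that back-propagation leaves untouched. We prove that its two-sided
variant with saturating nudges learns at a rate that does not depend on depth.
The task is to learn a weight vector shared by $K$ input units from noise-free
labels at the output of a fixed network. The network may be recurrent, saturated
or discontinuous, provided that all paths from a unit to the output have the same
sign. For threshold input units with margin $\gamma$, and adversarial inputs with
independent random signs, the expected total number of mistakes from a zero
initialization is at most $K^2/\gamma^2$. For Gaussian inputs in $\R^d$, unit-norm
weights and strictly increasing activations, a mini-batch version converges
geometrically with $\tilde O(Kd)$ examples per step. For i.i.d.\ inputs without
symmetry we obtain a polynomial bound, assuming a margin, noisy threshold input
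units, positive hidden weights and a non-degenerate binary label. Within these
settings back-propagation can need exponentially many examples in the depth, and
the original one-sided rule can cycle forever.
\end{abstract}

\section{Introduction}

We study whether finite targets can carry a useful learning signal across
arbitrarily many saturated layers. Following Zach~\cite{zach}, we view a deep or
unrolled recurrent network as a nested minimization problem, in which unit $j$
computes
\begin{align}
  z_j=f_j(a_j)\in\arg\min\nolimits_z\, G_j(z)-z\,a_j,
  \qquad a_j=b_j+\sum\nolimits_i W_{ji}z_i
  \label{eq:nested}
\end{align}
for a convex function $G_j$. Linearizing the contrastive surrogates of this
problem from the top down gives \emph{Fenchel back-propagation}~\cite{zach}. Its
backward pass assigns to each unit the target
\begin{align}
  \bar z_j=f_j\Big(a_j+\lambda\sum\nolimits_k W_{kj}(\bar z_k-z_k)\Big),
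  \label{eq:onesided}
\end{align}
where the gain $\lambda$ is the ratio of successive spacing parameters. Small
nudges recover back-propagation (BP). Zach observed that large nudges can train a
network whose gradients vanish, and left an explanation to future work.

The hardest form of this question comes from Bengio, Simard and
Frasconi~\cite{bsf}. A network that latches information robustly must contract
perturbations, and hence its gradients decay exponentially with the delay. A
finite target can survive such a delay, because it moves the latch to a different
stable state. Survival is not enough for learning, however. After $K$ inputs and
a long computation, a wrong output does not reveal which input was misread, and a
target strong enough to pass every saturated unit reaches all of them.

We show that the blame placed on correctly read inputs cancels, exactly and at
any depth, if units are nudged in both directions and the inputs have a suitable
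symmetry. If the network is also monotone, what remains is a supervised update on
the misread inputs, with total weight at least the probability of a mistake. This
gives a perceptron convergence theorem for a threshold unit that is observed only
through an arbitrary monotone network. Table~\ref{tab:results} lists this result
and two companions, one for analog input units and one for inputs without
symmetry. Throughout, \emph{only the input units are trained}, and labels come
from the same network with unknown input weights. Section~\ref{sec:discussion}
explains why training the hidden weights is hard in this generality.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & Inputs & Main assumptions & Guarantee\\
\midrule
Thm.~\ref{thm:signs} & Adversarial, random signs & Threshold units, margin $\gamma$, $w_0=0$
 & $K^2/\gamma^2$ expected mistakes\\
Thm.~\ref{thm:gauss} & Gaussian & Unit norm, strictly increasing $f_j$
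 & Geometric convergence\\
Thm.~\ref{thm:iid} & Any bounded i.i.d.\ law & Noisy threshold units, margin,
 & Polynomial sample size\\
 & & positive weights, binary label & \\
\bottomrule
\end{tabular}
\caption{Guarantees for learning the input weights of a fixed monotone network
with two-sided targets. None depends on the depth or the number of hidden units.}
\label{tab:results}
\end{table}

The usual remedy for vanishing gradients is a gated
architecture~\cite{lstm,fan}. Discrete error signals were already tested
in~\cite{bsf}, and finite targets have since been used for recurrent
networks~\cite{manchev}, threshold networks~\cite{friesen} and combinatorial
solvers~\cite{vlastelica}. We know of no earlier learning guarantee for them that
is independent of the number of saturated layers. The two-sided rule itself is
not new. It is one backward sweep of dual propagation~\cite{dp}, and symmetric
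nudging was used in~\cite{laborieux} to reduce bias at small nudges.

The closest analyses concern updates that ignore the derivative of one
non-linearity: the perceptron~\cite{novikoff}, GLMtron~\cite{glmtron}, and
Convotron~\cite{convotron}, which uses symmetric inputs to learn a filter followed
by one ReLU layer and average pooling. Straight-through gradients have been
analyzed for two layers with Gaussian inputs~\cite{yin}, and non-linear recurrent
systems when their states are observed~\cite{oymak}. For the OR of i.i.d.\ inputs,
Blum and Kalai~\cite{blumkalai} reduce learning to classification with label
noise, and statistical guarantees for more general aggregation functions appear
in~\cite{wang}. Geometric convergence from adaptive one-bit comparisons is known
for linear measurements~\cite{baraniuk}. Our contribution is the exchange argument
of Section~\ref{sec:targets}, and the resulting guarantees for one local rule on
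all monotone networks.

\section{Two-Sided Targets for Deeply Nested Minimization}
\label{sec:targets}

An example consists of inputs $x_1,\dots,x_K\in\R^d$ and one real label. We write
$\sgn$ for the sign function with $\sgn 0=0$, and $\clip$ for the projection onto
$[-1,1]$.

\begin{definition}
\label{def:network}
A \emph{monotone network} is a finite directed acyclic graph with an output unit
$o$ that is reachable from every unit. It has $K$ input units
$z_t=f_0(w\tr x_t)$, where $f_0$ is non-decreasing with limits $\pm1$ at
$\pm\infty$. Every other unit follows Eq.~\ref{eq:nested}, with $f_j$
non-decreasing and $f_j(1)-f_j(-1)\ge1$. For each unit $j$, the product of the
weights along a path from $j$ to $o$ has the same sign $s_j$ for all such paths.

We denote the output by $\Phi(z_1,\dots,z_K)$. We let $\omega>0$ be a lower bound
on $|W_{ji}|$ over all edges, and $A$ an upper bound on $|a_j|$ over all non-input
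units and all input activations in $[-1,1]^K$.
\end{definition}

The admissible activations $f_j$ include threshold, $\tanh$, $\clip$ and ReLU.
The sign condition holds for every network with positive weights, hence for every
monotone Boolean circuit, and for every tree with arbitrary weights. In an
unrolled recurrent network with bounded activations, $A$ and $\omega$ do not
depend on the number of time steps.

\begin{example}[Latch]
\label{ex:latch}
Let the input units be thresholds with values $\pm1$. Set $m_0=-1$ and
\[
  m_t=\clip(2m_{t-1}+2+2z_t)\quad(t\le K),\qquad
  m_t=\clip(2m_{t-1})\quad(K<t\le K+D).
\]
The output $m_{K+D}$ reports whether any input unit fired. Perturbing each
pre-activation of the memory by less than $1$ does not change it. Here $A=6$ and
$\omega=2$ for all $K$ and all delays $D$.
\end{example}

The label $y$ is the output obtained with an unknown weight vector $w^*$, and the
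prediction $\hat y$ is the output obtained with the current $w$. A \emph{mistake}
is the event $y\ne\hat y$.

\begin{definition}
\label{def:rule}
\emph{Two-sided Fenchel back-propagation} sets $\delta_o=\sgn(y-\hat y)$, and
makes no update if $\delta_o=0$. Otherwise it visits the remaining units in
reverse order and computes
\begin{align}
  h_j=\lambda\sum\nolimits_k W_{kj}\delta_k,\qquad
  z_j^\pm=f_j(a_j\pm h_j),\qquad
  \delta_j=\tfrac12(z_j^+-z_j^-).
\end{align}
The input units are nudged all the way to the limits of $f_0$, so that
$\delta_t=\sgn h_t$. The update direction for $w$ is $U=\sum_t\delta_tx_t$.
\end{definition}

For threshold input units and bounded inputs, a finite nudge proportional to
$1+\norm w$ already reaches these limits. The backward pass costs two evaluations
of each activation function. Above a fixed gain it restores its own signal at
every step, just as a latch restores its state:

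\begin{proposition}
\label{prop:backward}
In a monotone network, $\Phi$ is non-decreasing in each $s_tz_t$. If
$\lambda\ge4(A+1)/\omega$, then
\begin{align}
  U=\sgn(y-\hat y)\sum\nolimits_{t=1}^K s_tx_t .
  \label{eq:update}
\end{align}
This remains true if each $h_j$ is perturbed by at most $A+1$, and if the backward
pass uses any weights that have the signs of the forward weights and modulus at
least $\omega$.
\end{proposition}

All proofs are in the appendix. From now on we assume
$\lambda\ge4(A+1)/\omega$, and we use the backward pass only through
Eq.~\ref{eq:update}.

This update treats all $K$ inputs alike, whether or not they caused the mistake.
To see why it works, suppose that reflecting some coordinates $\xi$ of the input
preserves its distribution and exchanges the activations under $w$ with those
under $w^*$. Then $y=H(\xi)$ and $\hat y=H(-\xi)$ for a single function $H$, which
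we can orient to be non-decreasing. The following statement is all that we need
to know about $H$.

\begin{proposition}
\label{prop:exchange}
Let $H$ be a Borel function that is non-decreasing in each coordinate, and let
$\psi(\xi)=\sgn(H(\xi)-H(-\xi))$. Let the $\xi_t$ be independent and either all
uniform on $\{\pm1\}$ or all standard Gaussian. Then
\begin{align}
  \E\psi=0,\qquad \E[\psi\,\xi_t]\ge0\ \text{ for all }t,\qquad
  \sum\nolimits_t\E[\psi\,\xi_t]\ge c\,\PP(\psi\ne0),
\end{align}
with $c=1$ in the first case and $c=\sqrt{2/\pi}$ in the second.
\end{proposition}

The first relation removes from $\E U$ every part of the input that the reflection
leaves fixed. The second shows that the rest has the correct sign. The third
bounds its size from below without reference to any derivative of $H$, which is
why depth plays no role.

\section{Depth-Independent Convergence}

\subsection{Adversarial Inputs with Random Signs}

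Let the input units be thresholds, with ties broken by independent fair coins.
Fix a unit vector $w^*$ and a margin $\gamma\in(0,1]$. Each round proceeds as
follows.
\begin{enumerate}
\item An adversary, who knows the past, chooses a monotone network with at most
$K$ input units and bounds $A,\omega$. It also chooses vectors $v_t$ with
$\norm{v_t}\le1$ and $|v_t\tr w^*|\ge\gamma$.
\item The inputs are $x_t=\sigma_tv_t$, with fresh independent uniform signs
$\sigma_t$.
\item The learner predicts $\hat y$, receives $y$, and sets $w\gets w+\eta U$.
\end{enumerate}

\begin{theorem}
\label{thm:signs}
In this protocol, for every step size $\eta>0$ and every initial vector $w_0$, the
number $M_N$ of mistakes in the first $N$ rounds satisfies
\begin{align}
  \E M_N\le\frac{\min\{K^2,\;4K\log(2N)\}}{\gamma^2}+\frac{2\norm{w_0}}{\eta\gamma}.
\end{align}
In particular, almost surely only finitely many mistakes are ever made.
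\end{theorem}

For $K=1$ and $w_0=0$ this is Novikoff's bound. The network and its depth may
change from round to round, and the output may be real-valued, in which case every
inexact prediction counts as a mistake. Suppose that the examples are i.i.d.,
satisfy the norm and margin conditions, and have a law that is invariant under
negating any one input. Then, starting from $w_0=0$, a uniformly chosen iterate
among the first $\tilde O(K/(\gamma^2\eps))$ has expected mistake probability at
most $\eps$.

\begin{remark}
Weight sharing is optional here. If the input units use $J$ different unit-norm
vectors, we concatenate them and place each $x_t$ in the block of its unit. The
theorem then applies with margin $\gamma/\sqrt J$. Since the bound does not
involve $d$, each $x_t$ may also be the output of a fixed odd feature map.
\end{remark}

\subsection{Analog Units and Gaussian Inputs}

Now fix the network, allow any $f_0$ as in Def.~\ref{def:network}, and let the
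$x_t$ be independent standard Gaussian vectors. If $\norm w=\norm{w^*}=1$, the
reflection that swaps $w$ and $w^*$ provides the exchange, and no margin is
needed.

Start from any unit vector $w_0$. At step $k$, average $U$ over $n$ fresh examples
and normalize the average to a unit vector $\hat v_k$ (chosen arbitrarily if the
average is zero). Set
\begin{align}
  w_1=\hat v_0,\qquad
  w_{k+1}=\frac{w_k+(3/4)^k\hat v_k}{\norm{w_k+(3/4)^k\hat v_k}}\quad(k\ge1).
  \label{eq:sphere}
\end{align}

\begin{theorem}
\label{thm:gauss}
There is an absolute constant $C$ with the following property. In the Gaussian
setting above, let $\eps,\tau\in(0,1]$, $m\ge1$ and
$n\ge CK(d+\log(m/\tau))/\eps^2$. With probability at least $1-\tau$, either one
of $w_0,\dots,w_{m-1}$ has mistake probability below $\eps$, or
\[
  \norm{w_m-w^*}\le2(3/4)^m .
\]
If the output is binary, then in the second case $w_m$ has mistake probability at
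most $K(3/4)^m$. If $f_0$ and all $f_j$ are strictly increasing, then one may take
$\eps=1$, and the first case means that an iterate equals $w^*$.
\end{theorem}

Thus the input filter of a $\tanh$ network with positive hidden weights is
recovered at a geometric rate, however badly its gradients vanish or explode. This
last statement uses exact comparisons of real outputs. Rounded outputs are covered
by the general statement, since rounding is non-decreasing.

\subsection{Rare Events}

Long-term memory is often triggered by rare events, for example when each input
unit in Ex.~\ref{ex:latch} fires with probability $1/K$. Such inputs are not
symmetric. The cancellation still holds for binary outputs if the learner's units
fire at the correct \emph{rate}. That rate is unknown, but a trainable bias finds
it.

Fix a network with positive weights and output in $\{\pm1\}$. Let the $x_t$ be
i.i.d.\ from any law on the unit ball. The label uses the input activations
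$\sgn(x_t\tr w^*+b^*)$, where
\begin{align}
  \norm{w^*}^2+(b^*)^2=1,\qquad |x_t\tr w^*+b^*|\ge\gamma>0\ \text{ a.s.},\qquad
  \PP(y=1)\PP(y=-1)\ge\nu>0.
  \label{eq:iid}
\end{align}
The learner's input units are thresholds with independent logistic noise. They
output $+1$ with probability $\sig(w\tr x_t+b)$, where $\sig(a)=1/(1+e^{-a})$, and
$-1$ otherwise. On each fresh example we update
\begin{align}
  w\gets w+\eta U,\qquad b\gets b+\frac{\eta\Lambda}{K}\sum\nolimits_t\delta_t,
  \qquad\text{with }\ \Lambda=\frac{2K^4}{\nu^2},\quad
  \eta=\frac{\nu\gamma^2}{4K\Lambda^2}.
  \label{eq:bias}
\end{align}

\begin{theorem}
\label{thm:iid}
In the setting of Eqs.~\ref{eq:iid} and~\ref{eq:bias}, let $q_n$ be the mistake
probability of the $n$-th iterate. For every initialization,
\begin{align}
  \sum_{n=0}^\infty\E q_n^2\le
  \frac{16K^{11}}{\nu^6\gamma^4}\big(1+\norm{w_0}+|b_0|\big).
\end{align}
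\end{theorem}

Consequently $q_n\to0$ almost surely, and a uniformly chosen iterate among
polynomially many has expected error at most $\eps$. We have not tried to optimize
the exponents.

\section{Gradients and One-Sided Targets}

Infinitesimal signals fail on simple instances of the settings above. Part (a)
below is the effect described in~\cite{bsf}. Part (b) concerns the exact gradient
of the expected error, and therefore the mean of every unbiased estimator of it.

\begin{proposition}
\label{prop:gradients}
\emph{(a)} In the setting of Thm.~\ref{thm:gauss}, let $K=1$ and $f_0=\clip$,
followed by $D\ge1$ steps $z\mapsto\clip(2z)$. For any differentiable loss and any
step sizes, stochastic gradient descent with BP makes no update during its first
$2^{D-1}$ examples, with probability at least $1/2$.

\emph{(b)} In the setting of Thm.~\ref{thm:iid}, take the network of
Ex.~\ref{ex:latch}. Whenever $\norm w+|b|\le R$, the gradient of $\PP(y\ne\hat y)$
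with respect to $(w,b)$ has norm at most $\sqrt2K\exp(-Ke^{-R}/2)$.
\end{proposition}

Finite targets also need to be two-sided. The original rule in
Eq.~\ref{eq:onesided} compares the target with the current activation. For a fully
nudged threshold input unit this gives $\delta_t=\frac12(\sgn h_t-z_t)$ after a
mistake. The dependence on $z_t$ destroys the cancellation.

\begin{proposition}
\label{prop:onesided}
Let the network be the majority of three threshold input units, and let $d=2$. For
every $\eta>0$ there are an initialization and an adversary with margin $1/\sqrt2$
in the protocol of Thm.~\ref{thm:signs}, such that the one-sided rule makes a
mistake with probability $1/2$ in every round.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

Robust memory does not by itself prevent efficient credit assignment. In the
settings studied here, two-sided finite targets train the input weights of a
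monotone network with guarantees that are the same for one hidden layer and for
arbitrarily many. They do so far from the limit in which they approximate BP.

None of the three main restrictions in Thm.~\ref{thm:signs} can simply be dropped.
\begin{itemize}
\item \emph{Fixed hidden weights.} With coordinate vectors as the $v_t$ and
$w^*\propto(1,\dots,1)$, the label is $\Phi(\sigma)$. Learning $\Phi$ then includes
learning monotone circuits under the uniform distribution, which is hard under
cryptographic assumptions~\cite{monotonehard}.
\item \emph{Random signs.} Without them, place one Boolean vector and a constant
coordinate in block $t$ of $x_t$, for every $t$. Let block $t$ of $w^*$ encode the
$t$-th term of a DNF formula. Ex.~\ref{ex:latch} evaluates this formula with
inverse-polynomial margin (cf.~\cite{als}), and distribution-free learning of DNF
is believed to be hard~\cite{dnfhard}.
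\item \emph{Monotonicity.} Let $\Phi$ be the product of its arguments, and let a
random bit choose $v_t$ among two coordinate vectors reserved for unit $t$. Then
$y\prod_t\sigma_t$ is, up to sign, an unknown parity of these bits. Parities
cannot be learned efficiently from statistical queries~\cite{kearns}.
\end{itemize}
Our results say nothing about moderate gains, at which the targets depend on the
forward pass, or about several trainable units that read the same input. Both
cases remain open.

\appendix

\section{Proofs}

\begin{proof}[Proof of Prop.~\ref{prop:backward}]
We have $s_o=1$, and $\sgn W_{kj}=s_js_k$ on every edge $j\to k$. Hence
\[
  s_ka_k=s_kb_k+\sum\nolimits_j|W_{kj}|\,s_jz_j .
\]
Since $s_kz_k$ is a non-decreasing function of $s_ka_k$, forward induction shows
that $\Phi$ is non-decreasing in each $s_tz_t$.

Let $\psi=\sgn(y-\hat y)\ne0$. We show by backward induction that
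$\psi s_j\delta_j\ge\frac12$ for all $j$. This holds for $j=o$. Any other unit $j$
has a successor, so
\[
  \psi s_jh_j=\lambda\sum\nolimits_k|W_{kj}|\,\psi s_k\delta_k
  \ge\lambda\omega/2\ge2(A+1).
\]
After a perturbation we still have $\psi s_jh_j\ge A+1$. For a non-input unit this
gives $a_j+|h_j|\ge1$ and $a_j-|h_j|\le-1$, and therefore
$\psi s_j\delta_j\ge\frac12(f_j(1)-f_j(-1))\ge\frac12$. For an input unit it gives
$\delta_t=\psi s_t$, which is Eq.~\ref{eq:update}. Only the signs of the backward
weights and the bound $\omega$ were used.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:exchange}]
The function $\psi$ is odd and non-decreasing in each coordinate. Since the
$\xi_t$ are independent and symmetric, this gives the first two relations.

For uniform signs, let $\xi^{(t)}$ be $\xi$ with coordinate $t$ negated. By
monotonicity, $\E[\psi\xi_t]=\frac12\E|\psi(\xi)-\psi(\xi^{(t)})|$. Pass from $\xi$
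to $-\xi$ by negating one coordinate at a time. Every intermediate vector is
uniformly distributed, so
\[
  2\,\PP(\psi\ne0)=\E|\psi(\xi)-\psi(-\xi)|
  \le\sum\nolimits_t\E|\psi(\xi)-\psi(\xi^{(t)})|
  =2\sum\nolimits_t\E[\psi\xi_t].
\]

For Gaussian $\xi$, let $B=\{\psi=1\}$ and
$a=\PP(B)=\frac12\PP(\psi\ne0)\le\frac12$. We may assume $a>0$. Oddness and
differentiation of the Gaussian density give
\[
  \sum\nolimits_t\E[\psi\xi_t]=2\,\E\Big[1_B\sum\nolimits_t\xi_t\Big]
  =2\,\frac{d}{dh}\PP(\xi+h\mathbf 1\in B)\Big|_{h=0}.
\]
The set $B$ is closed upwards, so $\xi+h\mathbf 1\in B$ whenever $\xi$ has
Euclidean distance less than $h$ from $B$. By the Gaussian isoperimetric
inequality~\cite[Ch.~10]{blm}, this neighborhood has probability at least
$\mathcal N(\mathcal N^{-1}(a)+h)$, where $\mathcal N$ is the standard normal
distribution function. The derivative is thus at least
$\mathcal N'(\mathcal N^{-1}(a))$. As a function of $a$ this is concave, tends to
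$0$ at $0$, and equals $1/\sqrt{2\pi}$ at $\frac12$. It is therefore at least
$a\sqrt{2/\pi}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:signs}]
\emph{The mean update.} Condition on the past and on the adversary's choice, and
let $q$ be the probability of a mistake in this round. Negating $v_t$ does not
change the law of $x_t$, so we may assume $v_t\tr w^*\ge\gamma$. The input
activations under $w^*$ are then $\sigma_t$. Those under $w$ are
$\kappa_t\sigma_t$, where $\kappa_t=\sgn(w\tr v_t)$, or $\kappa_t$ is a fair sign
independent of $\sigma$ in case of a tie. Let $F=\{t:\kappa_t=-1\}$, and note that
$w\tr v_t\le0$ for $t\in F$.

Condition further on $\kappa$ and on $(\sigma_t)_{t\notin F}$, and put
$\xi_t=s_t\sigma_t$ for $t\in F$. By Prop.~\ref{prop:backward}, $y=H(\xi)$ and
$\hat y=H(-\xi)$ for a non-decreasing $H$, and
\[
  U=\psi(\xi)\Big(\sum\nolimits_{t\in F}\xi_tv_t+\sum\nolimits_{t\notin F}s_tx_t\Big).
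\]
The second sum is fixed by the conditioning. By Prop.~\ref{prop:exchange}, the
conditional mean of $U$ is $\sum_{t\in F}c_tv_t$, where $c_t\ge0$ and $\sum_tc_t$
is at least the conditional probability of a mistake. Undoing the further
conditioning, we obtain
\begin{align}
  (w^*)\tr\E U\ge\gamma q,\qquad w\tr\E U\le0.
  \label{eq:drift}
\end{align}

\emph{The second moment.} Let $S=\sum_ts_tx_t$. Since $\norm S\le K$, we have
$\E\norm U^2\le K^2q$. For a second bound, let $g$ be an independent standard
Gaussian vector, and pad the $v_t$ with zeros to $K$ vectors. Using
$\cosh a\le e^{a^2/2}$ and Jensen's inequality,
\[
  \E e^{\norm S^2/(4K)}=\E e^{g\tr S/\sqrt{2K}}
  \le\E e^{\sum_t(g\tr v_t)^2/(4K)}
  \le\frac1K\sum\nolimits_t\E e^{(g\tr v_t)^2/4}\le\sqrt2 .
\]
Jensen's inequality conditional on a mistake now gives
$\E\norm U^2\le4Kq\log(\sqrt2/q)$.

\emph{Summation.} Let $M=\E M_N$. The claimed bound is at least $1$, so we may
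assume $M\ge1$. By concavity, the expectations of $q\log(\sqrt2/q)$ sum over the
$N$ rounds to at most $M\log(\sqrt2N/M)\le M\log(2N)$. Hence the second moments sum
to at most $BM$, where $B=\min\{K^2,4K\log(2N)\}$. Eq.~\ref{eq:drift} yields
\[
  \eta\gamma M-\norm{w_0}\le\E[w_N\tr w^*]\le\big(\E\norm{w_N}^2\big)^{1/2}
  \le\big(\norm{w_0}^2+\eta^2BM\big)^{1/2}.
\]
If the left side is negative, then $M<\norm{w_0}/(\eta\gamma)$. Otherwise squaring
gives $M\le B/\gamma^2+2\norm{w_0}/(\eta\gamma)$. Since $B\le K^2$, monotone
convergence shows that the total number of mistakes has finite expectation.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:gauss}]
\emph{The mean update.} For a unit vector $w\ne w^*$ put
\[
  r=\norm{w^*-w},\qquad v=(w^*-w)/r,\qquad u=(w^*+w)/2 .
\]
Then $u\perp v$, $w^*=u+rv/2$ and $w=u-rv/2$. Condition on the components of all
$x_t$ orthogonal to $v$, and put $\xi_t=s_tv\tr x_t$. The function
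\[
  H(\xi)=\Phi\Big(\big(f_0(u\tr x_t+rs_t\xi_t/2)\big)_{t=1}^K\Big)
\]
is non-decreasing, with $y=H(\xi)$ and $\hat y=H(-\xi)$. Moreover,
$S=\sum_ts_tx_t$ equals $(\sum_t\xi_t)v$ plus a vector fixed by the conditioning.
Prop.~\ref{prop:exchange} gives
\[
  \E U=c\,v\qquad\text{with }\ c\ge\sqrt{2/\pi}\;\PP(y\ne\hat y).
\]

\emph{Concentration.} For every unit vector $a$ we have $|a\tr U|\le|a\tr S|$, and
$a\tr S$ is centered Gaussian with variance $K$. So $a\tr U$ has sub-Gaussian norm
$O(\sqrt K)$. Apply Hoeffding's inequality for sub-Gaussian variables on a
$\frac12$-net of the sphere with at most $5^d$ points~\cite{vershynin}. With
probability at least $1-\tau/m$, the batch average $\bar U$ satisfies
\[
  \norm{\bar U-\E U}\le C'\sqrt{K(d+\log(m/\tau))/n}
\]
for an absolute constant $C'$. If the mistake probability is at least $\eps$ and
$C$ is large enough, then $\norm{\hat v-v}\le2\norm{\bar U-\E U}/c\le1/20$. By a
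union bound we may assume that the concentration bound holds at all $m$ steps.

\emph{Contraction.} Suppose that $w_0,\dots,w_{m-1}$ all have mistake probability
at least $\eps$, and let $r_k=2(3/4)^k$. At step $0$ we have $v\tr w^*=r/2\ge0$, so
$\norm{w_1-w^*}\le\sqrt2+1/20\le r_1$. Now let $k\ge1$ and
$r=\norm{w_k-w^*}\le r_k\le3/2$. The point $\tilde w=w_k+r_k\hat v_k/2$ lies within
$r_k/40$ of $w_k+r_kv/2$. The latter lies on the line through $w_k$ and $w^*$,
whose distance from the origin is $\norm u=\sqrt{1-r^2/4}\ge0.66$. Therefore
\[
  \norm{\tilde w-w^*}\le|r-r_k/2|+r_k/40\le0.525\,r_k,\qquad\norm{\tilde w}\ge0.62 .
\]
The identity
$\norm{\tilde w-w^*}^2=(\norm{\tilde w}-1)^2+\norm{\tilde w}\,\norm{w_{k+1}-w^*}^2$
gives $\norm{w_{k+1}-w^*}\le0.525\,r_k/\sqrt{0.62}\le r_{k+1}$.

\emph{The two special cases.} Let the output be binary and $r\le3/2$. Replace
$w\tr x_t$ by $x_t\tr w^*$ for one $t$ at a time. Given the other inputs, the
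output is a constant or a threshold function of the $t$-th pre-activation. It can
change only if this threshold is within $r|v\tr x_t|/2$ of $u\tr x_t$. As
$u\tr x_t$ and $v\tr x_t$ are independent, this has probability at most
$r/(\pi\norm u)\le r/2$. The mistake probability is thus at most $Kr/2$.

If all activations are strictly increasing and $w\ne w^*$, then $H(\xi)-H(-\xi)$
is strictly increasing in $\xi_1$. It vanishes with probability zero, so the
mistake probability is $1$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:iid}]
Let $Y$ and $\hat Y$ be the indicators of $y=1$ and $\hat y=1$. By
Prop.~\ref{prop:backward}, the updates of $w$ and $b$ are
$\eta(Y-\hat Y)\sum_tx_t$ and $\eta\Lambda(Y-\hat Y)$. For a single input $x$, let
$Z^*$ and $Z$ be the indicators that the true and the learned unit fire. Put
\[
  p^*=\E Z^*,\quad p=\E Z,\quad \Delta=p-p^*,\quad
  \Gamma=\E[(Z-Z^*)x],\quad \alpha=\PP(Z\ne Z^*).
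\]
The mistake probability satisfies $q\le K\alpha$. Our potential is the logistic
loss for the \emph{unobserved} labels $z^*=2Z^*-1$,
\[
  \mathcal L(w,b)=\E\,\ell\big(z^*(w\tr x+b)\big),\qquad\ell(a)=\log(1+e^{-a}).
\]
Its gradient is $(\Gamma,\Delta)$, and $\alpha=\E\sig(-z^*(w\tr x+b))$. The margin
condition gives $\Gamma\tr w^*+\Delta b^*\le-\gamma\alpha$, and hence
\begin{align}
  \norm\Gamma^2+\Delta^2\ge\gamma^2\alpha^2 .
  \label{eq:gradlower}
\end{align}

\emph{The network.} Let $\mu(p)$ be the probability of output $1$ when the input
units fire independently with probability $p$. Let $I_t(p)$ be the probability
that switching unit $t$ changes the output. Differentiating the multilinear
extension of the network gives $\mu'=\sum_tI_t\in[0,K]$. It also gives
$|\mu''|\le K(K-1)$, since mixed second differences of a monotone
$\{0,1\}$-valued function lie in $[-1,1]$. The Efron--Stein
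inequality~\cite[Ch.~3]{blm} reads $\mu(1-\mu)\le p(1-p)\sum_tI_t$, so
$\mu'\ge4\mu(1-\mu)$.

Write $\mu=\mu(p)$ and $\mu_*=\mu(p^*)$. It follows that $\mu'(p^*)\ge4\nu$, and
that $\log(\mu/(1-\mu))$ has derivative at least $4$ on $(0,1)$. For $\Delta\ge0$
this implies
\[
  \mu-\mu_*=\mu(1-\mu_*)-\mu_*(1-\mu)\ge\mu(1-\mu_*)(1-e^{-4\Delta})\ge\nu\Delta/2 .
\]
The case $\Delta\le0$ is symmetric, so always $(\mu-\mu_*)\Delta\ge\nu\Delta^2/2$.

\emph{The mean update.} By independence,
$\E[\hat Y\mid x_t,Z_t]=\mu+I_t(p)(Z_t-p)$, and likewise for $Y$. Summing over $t$,
\begin{align*}
  \E\Big[(\hat Y-Y)\sum\nolimits_tx_t\Big]&=\mu'(p^*)\,\Gamma+R,\\
  R&=K(\mu-\mu_*)\,\E x+\big(\mu'(p)-\mu'(p^*)\big)\E[(Z-p)x]-\mu'(p^*)\,\Delta\,\E x .
\end{align*}
The bounds on $\mu'$ and $\mu''$ give
$\norm R\le(K^2+K(K-1)+K)|\Delta|=2K^2|\Delta|$. The expected first-order change of
$\mathcal L$ is $-\eta Q$, where
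\begin{align*}
  Q&=\Gamma\tr\big(\mu'(p^*)\Gamma+R\big)+\Lambda\Delta(\mu-\mu_*)
  \ge4\nu\norm\Gamma^2-2K^2|\Delta|\norm\Gamma+\frac{K^4}{\nu}\Delta^2\\
  &\ge2\nu\norm\Gamma^2+\frac{K^4}{2\nu}\Delta^2\ge2\nu\gamma^2\alpha^2 .
\end{align*}
The second line uses
$2K^2|\Delta|\norm\Gamma\le2\nu\norm\Gamma^2+K^4\Delta^2/(2\nu)$, then
$\nu\le\frac14$ and Eq.~\ref{eq:gradlower}.

\emph{The second-order term.} An update changes $w\tr x+b$ by at most
$\eta(K+\Lambda)\le2\eta\Lambda\le\frac12$ on the unit ball, where we used
$\gamma\le\sqrt2$. For $|a'-a|\le\frac12$ we have
$\ell''(a')\le\sig(-a')\le2\sig(-a)$. The Taylor remainder of $\mathcal L$ is
therefore at most $4\eta^2\Lambda^2\alpha$ after a mistake, and zero otherwise.
Its expectation is at most $4\eta^2\Lambda^2K\alpha^2=\eta\nu\gamma^2\alpha^2$.

Altogether, step $n$ decreases $\E\mathcal L$ by at least
$\eta\nu\gamma^2\E\alpha_n^2$. Since $\mathcal L\ge0$, and initially
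$\mathcal L\le1+\norm{w_0}+|b_0|$, we conclude that
\[
  \sum_n\E q_n^2\le K^2\sum_n\E\alpha_n^2
  \le\frac{K^2(1+\norm{w_0}+|b_0|)}{\eta\nu\gamma^2}
  =\frac{16K^{11}}{\nu^6\gamma^4}\big(1+\norm{w_0}+|b_0|\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:gradients}]
(a) The output is $\clip(2^Dw\tr x)$. Its gradient vanishes unless
$|w\tr x|\le2^{-D}$, which has probability at most $2^{-D}$ for a unit vector $w$.
A union bound over $2^{D-1}$ examples at $w=w_0$ proves the claim.

(b) Given the inputs, the prediction is $-1$ with probability
$P=\prod_t(1-\sig(w\tr x_t+b))$. Hence $\PP(y\ne\hat y)=\PP(y=-1)+\E[yP]$. We have
$\norm{\nabla P}\le\sqrt2KP$, and $P\le\exp(-K\sig(-R))\le\exp(-Ke^{-R}/2)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:onesided}]
Let $w^*=(1,1)/\sqrt2$ and $w_0=\frac\eta2(-1,1)$. Whenever $w$ has a negative
coordinate $i$ and a positive coordinate $j$, the adversary chooses the coordinate
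vectors $(v_1,v_2,v_3)=(e_i,e_j,e_j)$. The label is the majority of
$(\sigma_1,\sigma_2,\sigma_3)$, and the prediction is the majority of
$(-\sigma_1,\sigma_2,\sigma_3)$. A mistake occurs exactly when
$\sigma_2\ne\sigma_3$, which has probability $1/2$.

In that case $y=\sigma_1$. The input units that disagree with $y$ are unit $1$ and
exactly one of the other two, so the one-sided update is $\eta(e_i-e_j)$. It maps
$w$ to $-w$. The iterates therefore stay in $\{w_0,-w_0\}$ forever.
\end{proof}

\end{document}
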